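# Sensing Diversity in Sensor Networks: Asymptotic Monotonicity of Information and Non-monotonicity of Sensing Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*— A basic question in sensor networks is whether a sensor should spread a fixed power over more locations. Aeron, Zhao and Saligrama called this spread sensing diversity and concluded, from bounds, that sensing capacity grows with it. We study the exact quantities for $m$ sensors that draw their beams independently from a common law and operate in Gaussian noise. For any source and any zero-mean beam law of finite SNR, the information gathered by normalized sums of $k$ independent beams is nondecreasing in $k$, up to an explicit error that is sublinear in $m$ and independent of the signal dimension. For sparse Gaussian beams, a bounded nonconstant i.i.d. source and $m$ proportional to the dimension, raising the diversity from $l\ge1$ to $l'$ asymptotically gains information of exact order $1/l-1/l'$ per sensor. Sensing capacity under Hamming distortion, however, is not monotone. For Bernoulli sources and sparse Gaussian beams we find its leading term at high SNR. It peaks at a diversity logarithmic in the SNR and then falls.**

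## I. Introduction

Consider $m$ sensors, each of which reports a noisy linear projection of a signal $\mathbf X\in\mathbb R^n$. The power of a sensor is fixed, but it can be placed on one location or divided among many. Aeron, Zhao and Saligrama [1] introduced *sensing diversity* to describe this choice. They asked how it affects the *sensing capacity*, the number of signal components per sensor that can be recovered to a given distortion. They concluded that capacity is monotone in diversity and saturates quickly.

Those conclusions rest on upper and lower bounds that do not meet. The upper bound adds up the information in individual sensors, so it ignores the redundancy among them. Later work computed the mutual information for dense Gaussian matrices [3], [14] and showed that sparse matrices approach it as their degree grows [6], [7], [10]. These results do not order two finite diversities. The difficulty is that the value of a sensor depends on the posterior left by all the other sensors, which is neither explicit nor a product law.

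Our contribution has three parts. First, we show that information increases along the central limit theorem for the sensing matrix, up to a sublinear error. The rows must be i.i.d., centered and of finite SNR, but their law and the law of the signal are otherwise arbitrary. This is a counterpart, for linear inverse problems, of the monotonicity of entropy proved by Artstein, Ball, Barthe and Naor [2].

Second, for the ensemble of [1] and bounded nonconstant i.i.d. signals, we find the order of the gain between any two diversities that are at least one. Asymptotically every increase gives a strict gain, and the deficit of diversity $l$ from full diversity is of order $1/l$.

Third, we show that the corresponding statement for sensing capacity is false in the binary model of [1]. At every nontrivial Hamming distortion and all sufficiently high SNR, a suitable finite diversity beats full diversity. We determine the whole limiting curve.

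The paper is organized as follows. Section II defines the model and Section III states the results. Section IV develops a method for comparing modalities and proves the theorems. Section V compares them with earlier work. The Appendix contains the remaining proofs.

## II. Problem Set-up

The observations are
$$\mathbf Y=\mathbf G\mathbf X+\mathbf N,\qquad \mathbf N\sim\mathcal N(0,I_m),$$
where $\mathbf G,\mathbf X,\mathbf N$ are independent and $\mathbf G$ is known to the decoder. Logarithms are natural. We write $h$ for differential entropy, $H_2$ for binary entropy and $Z,Z_j$ for independent standard normal variables. The letter $K$ denotes absolute constants that may change from line to line.

### A. The choice of sensing matrix

*Definition 2.1:* A *modality* is a law $\mu$ on $\mathbb R^n$ from which the rows of $\mathbf G$ are drawn independently. Its information and SNR are
$$\mathcal I(\mu)=I(\mathbf X;\mathbf Y\mid\mathbf G),\qquad \sigma^2=\mathbf E\langle g,\mathbf X\rangle^2,\quad g\sim\mu .$$
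It is *centered* if $\mathbf Eg=0$. Its *$k$-fold superposition* $\mu^{(k)}$ is the law of $(g_1+\dots+g_k)/\sqrt k$ for independent $g_j\sim\mu$.

All superpositions of a centered modality have the same SNR. The next definition is the ensemble of [1, Definition 2.2], with $l=\beta n$.

*Definition 2.2:* For real $0<l\le n$, the matrix $\mathbf G$ has *diversity* $l$ and *power* $\rho$ if its entries are independent, equal to zero with probability $1-l/n$, and $\mathcal N(0,\rho/l)$ otherwise. We denote its information by $I_l$. Full diversity means $l=n$.

### B. Sensing capacity and problem formulation

*Definition 2.3:* A rate $R$ is *$d_0$-achievable* if, with $m=\lceil n/R\rceil$ sensors, some decoders satisfy $\limsup_n\frac1n\mathbf E\,d(\mathbf X,\hat{\mathbf X})\le d_0$. The *sensing capacity* $C_l(d_0)$ is the supremum of these rates at diversity $l$. Here $l$ is either held fixed as $n\to\infty$ or equal to $n$.

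In [1] the distortion must instead be at most $d_0$ with probability tending to one. Theorem 3.3 holds under both definitions. The problem is to decide whether $\mathcal I(\mu^{(k)})$, $I_l$ and $C_l$ increase with $k$ or $l$.

## III. Main Results

### A. Information

*Theorem 3.1:* Let $\mathbf X$ have any law, and let $\mu$ be a centered modality with SNR $\sigma^2<\infty$. For all $m,n$ and all positive integers $k\le k'$,
$$\mathcal I(\mu^{(k)})\le\mathcal I(\mu^{(k')})+K(1+\sigma)\,m^{7/8}\Big(1+\log\frac{k'}{k}\Big).$$

*Proof:* See Section IV-A. ■

We illustrate the theorem with some examples. A random sign centers any integrable beam without changing its information. So $\mu$ may describe a narrow beam, a contiguous wide beam, a randomly shifted FIR filter, or a random row of a fixed transform. Sparsity in a correlated dictionary is also covered, since the dictionary can be absorbed into $\mathbf X$.

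Some error term is necessary. For $n=1$, $X\sim\mathcal N(0,1)$ and $g=\pm1$, Jensen's inequality gives $\mathcal I(\mu^{(2)})<\frac12\log(1+m)=\mathcal I(\mu)$.

*Theorem 3.2:* Fix $\rho>0$ and let $m/n\to\delta\in(0,\infty)$.

(a) If the variables $X_i^2$ are uniformly integrable over $i$ and $n$, with arbitrary dependence among coordinates, then $I_l\le I_{l'}+o(m)$ uniformly over $0<l\le l'\le n$.

(b) If the $X_i$ are i.i.d. with a fixed nonconstant law on $[-1,1]$, then uniformly over $1\le l\le l'\le n$,
$$\kappa\Big(\frac1l-\frac1{l'}\Big)-o(1)\;\le\;\frac{I_{l'}-I_l}{m}\;\le\;K\rho^2\Big(\frac1l-\frac1{l'}\Big).\tag{1}$$
Here
$$\kappa=\frac{3\rho^2\,\mathrm{mmse}(3\delta\rho)^4}{16(1+7\rho)^2}>0,\qquad \mathrm{mmse}(s)=\mathbf E\,\mathrm{Var}(X_1\mid\sqrt sX_1+Z).$$

*Proof:* See Section IV-B. ■

Taking $l'=n$ in (1) quantifies the saturation seen in [1]. It occurs at rate $1/l$ and is never complete at finite diversity.

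### B. Sensing capacity

Under logarithmic loss the decoder reports a distribution $Q$ on signal vectors and pays $-\log Q(\mathbf X)$. The least expected loss is $H(\mathbf X)-I_l$, so Theorem 3.2(a) has the following consequence.

*Corollary 3.1:* For a source on a fixed finite alphabet and any $\rho$, the sensing capacity under logarithmic loss is nondecreasing in diversity.

For the rest of this section the $X_i$ are i.i.d. Bernoulli$(\alpha)$ with $0<\alpha\le\frac12$, and the distortion is Hamming. Define
$$B=\frac{\log\rho}{2H_2(\alpha)},\qquad r(\lambda)=\sup\{r>0:\ r(1-e^{-\lambda/r})\le1\}.$$
The function $r(\lambda)$ is infinite for $\lambda\le1$. On $(1,\infty)$ it decreases strictly to $r(\infty)=1$.

*Theorem 3.3:* Fix $\alpha$ and $0<D<1$. Let $\rho\to\infty$ with $l/B\to\lambda\in(0,\infty]$, where full diversity counts as $\lambda=\infty$. Then
$$\frac{C_l(D\alpha)}{B}\longrightarrow\min\Big\{\frac{\lambda}{\log(1/D)},\ r(\lambda)\Big\}.$$

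*Proof:* See Section IV-C. ■

The limit rises linearly up to $\lambda^*=\log(1/D)/(1-D)$, where it equals $1/(1-D)$. It then decreases strictly to $1$. For example, at $D=\frac12$ a diversity of about $1.39B$ has asymptotically twice the capacity of full diversity. Thus *for every $0<d_0<\alpha$ and all sufficiently high SNR, sensing capacity is not monotone in diversity.*

The explanation is that wide beams collect more information but divide it among too many coordinates to resolve any of them. An approximate monotonicity does survive at small distortion, at every SNR.

*Proposition 3.1:* For any $\rho$, fixed $0<l\le l'<\infty$, $0<d_0<\alpha$ and $d_1>0$,
$$C_{l'}(d_1)\ge\frac{C_l(d_0)}{1+\eta},\qquad \eta=\frac{H_2(d_0)}{d_1\,(H_2(\alpha)-H_2(d_0))}.$$

*Proof:* See Appendix. ■

With $d_1=\sqrt{H_2(d_0)}$, both $d_1$ and $\eta$ vanish as $d_0\to0$, uniformly in $\rho,l,l'$.

## IV. Comparing Different Sensing Modalities

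We reduce the comparison of two networks to the comparison of two single sensors with independent inputs.

Fix a modality $\nu$ with SNR $\sigma^2$ and an integer $b\ge1$. A *pooling rule* is a random vector $c\in\mathbb R^b$ with $\|c\|\le1$. It defines the row $\sum_jc_jg_j$, where the $g_j\sim\nu$ are i.i.d. and independent of $c$. Let $\mathcal I(c)$ be the information of $m$ such sensors. For a law $\pi$ on $\mathbb R^n$, put
$$J_c(\pi)=h\Big(\sum_{j=1}^bc_j\langle g_j,\mathbf X^{(j)}\rangle+Z\ \Big|\ c,g_1,\dots,g_b\Big)-h(Z),$$
where $\mathbf X^{(1)},\dots,\mathbf X^{(b)}$ are *independent* samples from $\pi$.

*Lemma 4.1:* Let $c,c'$ be pooling rules, $T\ge1$ an integer and $L=\log(3+b\sigma^2)$. Choose $a\in\{1,\dots,m\}$ and $t\in\{0,\dots,T-1\}$ uniformly and independently. Let $\pi$ be the posterior of $\mathbf X$ given $a-1$ sensors with rule $c'$, $m-a$ sensors with rule $c$, and $t$ sensors of modality $\nu$. Then
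$$\Big|\mathcal I(c')-\mathcal I(c)-m\,\mathbf E\big[J_{c'}(\pi)-J_c(\pi)\big]\Big|\le K\Big(TL+\frac{mbL^{3/2}}{\sqrt T}\Big).$$

*Proof:* See Appendix. ■

We never need to identify $\pi$, because the following known inequality holds for all independent summands.

*Lemma 4.2 (Artstein, Ball, Barthe and Naor [2]; see also [8]):* Let $V_1,\dots,V_b$ be independent and square integrable, with bounded densities. If $S$ is a uniform subset of $\{1,\dots,b\}$ of size $a\ge1$, then
$$\mathbf E_S\,e^{2h(\sum_{j\in S}V_j)}\le\frac ab\,e^{2h(\sum_{j\le b}V_j)}.\tag{2}$$

The case $a=b-1$ is the generalized entropy power inequality of [2]. The other cases follow by iteration.

### A. Effect of superposition

*Proof of Theorem 3.1:* Let $q\ge1$ and $1\le a\le b\le2m^{1/4}$ be integers. Take $\nu=\mu^{(q)}$. Let $c$ have its first $a$ entries equal to $a^{-1/2}$ and the others zero. Let $c'$ have all entries equal to $b^{-1/2}$.

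Given $\pi$ and the $g_j$, the variables $V_j=\langle g_j,\mathbf X^{(j)}\rangle+Z_j$ are independent. By (2) and Jensen's inequality,
$$\mathbf E_S\,h\Big(a^{-1/2}\sum_{j\in S}V_j\Big)\le h\Big(b^{-1/2}\sum_{j\le b}V_j\Big).$$
Averaging over the i.i.d. $g_j$ gives $J_c(\pi)\le J_{c'}(\pi)$. Lemma 4.1 with $T=\lceil m^{5/6}\rceil$ now yields
$$\mathcal I(\mu^{(qa)})-\mathcal I(\mu^{(qb)})\le Km^{5/6}L^{3/2}\le K(1+\sigma)m^{7/8}.\tag{3}$$

Suppose $k\le k'\le2k$. Set $q=\lceil km^{-1/4}\rceil$, $a=\lfloor k/q\rfloor$ and $b=\lfloor k'/q\rfloor$. Then (3) applies, and both $k-qa$ and $k'-qb$ are less than $km^{-1/4}$.

Let $\Sigma_j=\sum_{i\le j}\langle g_i,\mathbf X\rangle$ with i.i.d. $g_i\sim\mu$. Since $\mu$ is centered, for $j\le k$ we have
$$\mathbf E\big(\Sigma_k/\sqrt k-\Sigma_j/\sqrt j\big)^2=2\sigma^2\big(1-\sqrt{j/k}\big)\le2\sigma^2(k-j)/k .$$
By Lemma 6.1, replacing $qa$ by $k$, or $qb$ by $k'$, changes the information by at most $\sqrt2\,\sigma m^{7/8}$. This proves the theorem for $k'\le2k$. A general $k'$ is reached in at most $1+\log_2(k'/k)$ such steps. ■

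### B. Effect of sensing diversity on information

Lowering the diversity amounts to deleting components of a beam at random and restoring the power. The next lemma bounds the resulting loss from below.

*Lemma 4.3:* Let $U_1,\dots,U_b$ be independent and square integrable, and let $0<p<1$. For $\omega\in\{0,1\}^b$ put
$$f(\omega)=h\Big(p^{-1/2}\sum_j\omega_jU_j+Z\Big),\qquad f_*=h\Big(\sum_jU_j+Z\Big).$$
Suppose that changing $\omega_j$ from $0$ to $1$ always raises $f$ by at least $\gamma_j\in[0,1]$. Then, for i.i.d. Bernoulli$(p)$ bits $\omega_j$,
$$f_*-\mathbf Ef(\omega)\ge\tfrac12\,p(1-p)\sum_j\gamma_j^2 .$$

*Proof:* Put $U_j=0$ for $j>b$, and extend $\omega$ by further i.i.d. bits. Apply (2) to $V_j=U_j+Z_j/\sqrt M$, $j\le M$, and average over $A_M=\sum_{j\le M}\omega_j$, the empty sum contributing zero. This gives
$$\mathbf E_\omega\,e^{2h(\sum_j\omega_jU_j+\sqrt{A_M/M}\,Z)}\le p\,e^{2f_*}.$$
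As $M\to\infty$ we have $A_M/M\to p$ almost surely. Fatou's lemma and scaling give $\mathbf Ee^{2f}\le e^{2f_*}$.

Let $Q$ be the product law with means $q_j=p+p(1-p)\gamma_j$. A monotone coupling shows that
$$\mathbf E_Qf-\mathbf Ef\ge p(1-p)\sum_j\gamma_j^2.$$
The divergence of $Q$ from the original law is at most $\sum_j(q_j-p)^2/(p(1-p))=p(1-p)\sum_j\gamma_j^2$. By the Gibbs variational inequality,
$$2f_*\ge\log\mathbf Ee^{2f}\ge2\mathbf E_Qf-p(1-p)\sum_j\gamma_j^2\ge2\mathbf Ef+p(1-p)\sum_j\gamma_j^2.\qquad■$$

*Proof of Theorem 3.2:* In Steps 1 and 2 we assume only that $|X_i|\le1$.

*Step 1: the upper bound.* Fix all entries of $\mathbf G$ except $G_{ai}=u$. The information of this fixed matrix is
$$F(u)=-\frac m2-\mathbf E\log\int e^{-\frac12\|\mathbf G(\mathbf X-x)+\mathbf N\|^2}P_{\mathbf X}(dx).$$
Put $\Delta=X_i-x_i$ and $w=(\mathbf Y-\mathbf Gx)_a$. The first two derivatives of the exponent in $u$ are $-w\Delta$ and $-\Delta^2$, and the higher ones vanish. The fourth derivative of the logarithm is a sum of posterior cumulants of these two quantities. It is therefore bounded by $K$ times the posterior mean of $1+w^4$.

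A posterior sample has the same joint law with $\mathbf Y$ as $\mathbf X$ does. Hence $w$ is standard normal, and $|F''''|\le K$ everywhere.

The function $\phi(s)=\mathbf EF(\sqrt sZ)$ thus satisfies $|\phi''|\le K$. At diversity $l$ the average of $F$ over this entry is
$$F(0)+\frac ln\big(\phi(\rho/l)-\phi(0)\big)=F(0)+\frac\rho n\int_0^1\phi'(s\rho/l)\,ds .$$
Changing the laws of the $mn$ entries one at a time gives, for all $l,l'\in(0,n]$,
$$|I_{l'}-I_l|\le Km\rho^2\,|1/l-1/l'|.\tag{4}$$

*Step 2: two fixed diversities.* Fix $0<l<l'\le2l$ and an integer $b>l'$, and put $p=l/l'$. Let $\nu$ be the law of $\sqrt{\rho b/l}\,\xi e_i$, where $\xi$ is standard normal and $e_i$ is a uniformly chosen coordinate vector. With independent $\theta_j\sim$ Bernoulli$(l'/b)$ and $\omega_j\sim$ Bernoulli$(p)$, use the rules
$$c'_j=\theta_j\sqrt{p/b},\qquad c_j=\theta_j\omega_j/\sqrt b .$$
Their rows are $\sqrt{\rho/l'}\sum_j\theta_j\xi_je_{i_j}$ and $\sqrt{\rho/l}\sum_j\theta_j\omega_j\xi_je_{i_j}$.

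By Poisson approximation, these rows can be coupled to equal rows of diversity $l'$ and $l$ outside an event of probability $O(1/b+1/n)$. Their inner products with $\mathbf X$ have bounded fourth moments. By Lemma 6.1, $\mathcal I(c')$ and $\mathcal I(c)$ differ from $I_{l'}$ and $I_l$ by $m\cdot O((1/b+1/n)^{1/4})$, with constants depending on $l,l',\rho$.

Condition on $\pi$ and on all $\theta_j,\xi_j,i_j$. We apply Lemma 4.3 to
$$U_j=\sqrt{\rho/l'}\,\theta_j\xi_jX^{(j)}_{i_j}.$$
Let $v_i$ be the variance of coordinate $i$ under $\pi$, and let $W=\sum_j\theta_j\xi_j^2$.

If $\theta_j=1$, switching on $\omega_j$ raises $f$ by $I(X';Y')$, where $X'=X^{(j)}_{i_j}$ and $Y'$ is the noisy sum after the switch. Since $|X'|\le1$, the Pinsker and Cauchy–Schwarz inequalities give
$$I(X';Y')\ge\tfrac12\mathrm{Var}\big(\mathbf E[X'\mid Y']\big)\ge\frac{\mathrm{Cov}(X',Y')^2}{2\,\mathrm{Var}\,Y'} .$$
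The covariance is $\sqrt{\rho/l}\,\xi_jv_{i_j}$, and $\mathrm{Var}\,Y'\le1+\rho W/l$. We may therefore take
$$\gamma_j=\frac{\rho\,\theta_j\xi_j^2v_{i_j}^2}{2(l+\rho W)}\le\frac12 .$$
Lemma 4.3 gives
$$J_{c'}(\pi)-J_c(\pi)\ge\tfrac12p(1-p)\,\mathbf E\Big[\sum_j\gamma_j^2\ \Big|\ \pi\Big]\ge0.\tag{5}$$

Apply Lemma 4.1 with $T=\lceil\sqrt m\rceil$. Let $n\to\infty$ and then $b\to\infty$. We obtain $I_l\le I_{l'}+o(m)$. Finitely many such steps cover any fixed $l<l'$.

*Step 3: the strict gain.* Now let the source be i.i.d. and $l\ge1$. Let $W'$ be $W$ with one term removed, so that $\mathbf EW'\le2l$. Recall that $\mathbf E\xi^4=3$ and $\mathbf E\xi^6=15$. Jensen's inequality under the law weighted by $\xi^4/3$ gives
$$\mathbf E\sum_j\frac{\theta_j\xi_j^4}{(l+\rho W)^2}=l'\,\mathbf E\frac{\xi^4}{(l+\rho\xi^2+\rho W')^2}\ge\frac{3l'}{l^2(1+7\rho)^2}.$$
Since $p(1-p)l'/l^2=1/l-1/l'$, inequality (5) becomes
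$$J_{c'}(\pi)-J_c(\pi)\ge\frac{3\rho^2}{8(1+7\rho)^2}\Big(\frac1l-\frac1{l'}\Big)\frac1n\sum_iv_i^4 .$$

Let $s_i$ be the squared norm of column $i$ in the matrix of all the sensors that define $\pi$. Revealing the other coordinates leaves a scalar Gaussian channel of SNR $s_i$. So the mean of $v_i$, given this matrix, is at least $\mathrm{mmse}(s_i)$. Moreover
$$\mathbf Es_i\le(m\rho+T\rho b/l)/n\to\delta\rho .$$
For large $n$, Markov's inequality gives $\Pr(s_i\le3\delta\rho)\ge\frac12$. Hence $\mathbf Ev_i^4\ge\frac12\mathrm{mmse}(3\delta\rho)^4$.

Taking limits as in Step 2 proves the lower bound in (1) for fixed $l<l'\le2l$. The bound telescopes, so it holds for all fixed $1\le l<l'$.

*Step 4: uniformity and truncation.* By (4), $I_l/m$ is Lipschitz in $1/l$, uniformly in $n$. A finite net of positive values of $1/l$ therefore makes the preceding conclusions uniform over $l_0\le l\le l'\le n$, with $l_0=1$ in Step 3 and any fixed $l_0>0$ in Step 2. This proves (b).

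A row is nonzero with probability at most $l$. Jensen's inequality then gives $I_l/m\le\frac l2\log(1+\rho/l)$, which tends to zero with $l$. This proves (a) for $|X_i|\le1$, and for any uniformly bounded source after rescaling $\rho$.

Finally, by Lemma 6.1, clipping the coordinates to $[-M,M]$ changes $I_l/m$ by at most
$$\Big(\rho\sup_{i,n}\mathbf E[X_i^2;|X_i|>M]\Big)^{1/2}$$
for every $l$. Letting $M\to\infty$ proves (a). ■

### C. Effect of sensing diversity on sensing capacity

In this subsection the source is Bernoulli$(\alpha)$ and $H=H_2(\alpha)$. Limits, including $o(\cdot)$ terms, are taken first in $n$ and then in $\rho$. We assume $l/B\to\lambda$ and $R/B\to r\in(0,\infty)$, where $R=n/m$.

Call a coordinate *covered* if its column is nonzero. Coordinates are covered independently, with probability
$$p_c=1-(1-l/n)^m\to1-e^{-\lambda/r}.$$

*Lemma 4.4:* Suppose $r(1-e^{-\lambda/r})<1$ and $\epsilon>0$. For all sufficiently large $\rho$, some decoder errs on at most $2\epsilon n$ covered coordinates, with probability tending to one as $n\to\infty$.

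*Proof:* Among binary $x$ with $\|\mathbf Y-\mathbf Gx\|^2\le2m$, choose one of largest prior probability $P(x)$. When $\lambda<\infty$, do this on the covered coordinates only. With probability tending to one $\mathbf X$ is feasible, and then the output satisfies
$$P(x)\ge P(\mathbf X),\qquad\|\mathbf G(x-\mathbf X)\|^2\le8m.\tag{6}$$

First let $\lambda<\infty$. For a set $A$ of sensors, let $S_A$ consist of the covered coordinates seen only by sensors in $A$. By convexity,
$$\Pr(i\in S_A)=(1-l/n)^{m-|A|}-(1-l/n)^m\le p_c|A|/m .$$
By Hoeffding's inequality, each of the bounds
$$|S_A|\le R|A|+\sqrt{nm},\qquad\sum_{i\in S_A}\log\frac1{P(X_i)}\le RHp_c|A|+\sqrt{nm}\,\log\frac1\alpha\tag{7}$$
fails with probability at most $e^{-2m}$. Thus both hold for all $2^m$ sets $A$ with probability tending to one. Condition on such a signal and zero pattern.

For a candidate $x$, let $A$ be the set of sensors that see a coordinate where $x$ and $\mathbf X$ differ. Then $x=\mathbf X$ outside $S_A$. For a given $A$, at most $1/P(\mathbf X_{S_A})$ such candidates satisfy the first condition in (6).

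Each sensor in $A$ contributes to $\mathbf G(x-\mathbf X)$ an independent centered Gaussian of variance at least $\rho/l$. So the second condition in (6) has probability at most
$$e^{4m}\,\mathbf Ee^{-\|\mathbf G(x-\mathbf X)\|^2/2}\le e^{4m}(\rho/l)^{-|A|/2}.$$
The probability that some candidate with $|A|\ge\epsilon m$ satisfies (6) is therefore at most
$$\max_{\epsilon\le a\le1}\exp\Big\{m\Big[a\Big(RHp_c-\frac12\log\frac\rho l\Big)+\sqrt R\log\frac1\alpha+5\Big]\Big\}.$$
Here $RHp_c=\big(r(1-e^{-\lambda/r})+o(1)\big)\frac12\log\rho$, while $\log l$ and $\sqrt R$ are $o(\log\rho)$. The exponent is thus negative for large $\rho$. Hence $|A|<\epsilon m$ with probability tending to one, and (7) bounds the number of errors by $(\epsilon+R^{-1/2})n$.

Now let $\lambda=\infty$, so that $r<1$. With probability tending to one, at most $e^{nH+o(n)}$ candidates satisfy the first condition in (6). Fix one at Hamming distance at least $\epsilon n$ from $\mathbf X$. A sensor sees at least $\epsilon l/2$ of the differing coordinates, except with probability at most $e^{-\epsilon l/8}\le\rho^{-1/2}$. Therefore
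$$\mathbf Ee^{-\langle g,x-\mathbf X\rangle^2/2}\le(1+\sqrt{2/\epsilon})\,\rho^{-1/2}.$$
The union bound is $\exp\{\frac m2(r-1+o(1))\log\rho\}$, which tends to zero. ■

*Proof of Theorem 3.3:* Suppose $r$ is smaller than both $\lambda/\log(1/D)$ and $r(\lambda)$. Use Lemma 4.4 and estimate uncovered coordinates by zero. With probability tending to one, the distortion is at most $\alpha e^{-\lambda/r}+2\epsilon+o(1)$. This is below $D\alpha$ for small $\epsilon$.

If $r>\lambda/\log(1/D)$, the uncovered coordinates alone force expected distortion $\alpha e^{-\lambda/r}-o(1)>D\alpha$.

It remains to treat $r>r(\lambda)$. In this case
$$\tau_0=\frac1{r(1-e^{-\lambda/r})}<1.$$
Fix $0<\tau<\tau_0$ and a set $S$ of $\lfloor\tau n\rfloor$ coordinates. Given $\mathbf X_{S^c}$, we have a system of the same type with power $\tau\rho$ and limiting parameters $\tau\lambda$ and $\tau r$. Lemma 4.4 applies to it. By Fano's inequality,
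$$I(\mathbf X_S;\mathbf Y\mid\mathbf X_{S^c},\mathbf G)\ge\tau np_cH-o(n)=\frac\tau{\tau_0}\,\frac{nH}r-o(n).$$
On the other hand,
$$I(\mathbf X;\mathbf Y\mid\mathbf G)\le\frac m2\log(1+\rho)=\frac{nH}r+o(n).$$
By the chain rule, independence of the coordinates and symmetry,
$$|S^c|\,I(X_1;\mathbf Y\mid\mathbf G)\le I(\mathbf X_{S^c};\mathbf Y\mid\mathbf G)\le\Big(1-\frac\tau{\tau_0}\Big)\frac{nH}r+o(n).$$
Letting $\tau\uparrow\tau_0$ shows that $I(X_1;\mathbf Y\mid\mathbf G)\to0$. By Pinsker's inequality the least expected distortion tends to $\alpha>D\alpha$.

Removing sensors cannot help, so all larger rates are excluded as well. Achievability was proved in probability and the converse in expectation. The theorem therefore holds under both definitions of capacity. ■

## V. Comparison with Existing Compressed Sensing Bounds

The bounds of [1], like the necessary conditions for sparse matrices in [16], control the joint information through the entropies of single observations. Sufficient conditions for support recovery with sparse matrices appear in [4]. Such results show that too little diversity is costly. Theorems 3.1 and 3.2 instead compare the joint informations themselves. Theorem 3.3 is consistent with the upper bounds of [1], but shows that their monotonicity does not pass to the capacity.

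Exact formulas for dense Gaussian matrices are proved in [3], [14], under conditions on the prior. Sparse systems are analyzed in the large-degree limit in [6], [7], [10], and at finite degree by the nonrigorous replica method in [13]. We know of no earlier proof that orders finite diversities, or of a lower bound such as that in (1). The upper bound (4) is an application of the Lindeberg method used for sparse–dense equivalence in [7], and we claim no new idea there.

Several other tools are borrowed. The scalar inequality is from [2], and its subset forms are developed in [8]. The use of a few extra observations to decouple a posterior is the pinning idea of [9], [12], developed for mutual information in [5]. Lemma 4.1 pins with the beams themselves, which is why no assumption on their geometry is needed. Lemma 6.1 is a form of the Wasserstein continuity of entropy studied in [11]. The collapse behind Theorem 3.3 resembles the all-or-nothing transition found in [15] for dense matrices and sublinear sparsity.

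We do not determine the sharp constants in (1), or the Hamming capacity at finite SNR.

## VI. Appendix

We begin with two continuity estimates.

*Lemma 6.1:* Let $U,U'\in\mathbb R^m$ be square integrable, and let $\mathbf N$ be independent of $(U,U',W)$. Then
$$|I(U';U'+\mathbf N\mid W)-I(U;U+\mathbf N\mid W)|\le\sqrt{m\,\mathbf E\|U'-U\|^2}.$$

*Proof:* Let $\Delta=U'-U$, $\epsilon^2=\mathbf E\|\Delta\|^2/m>0$ and $s=\epsilon/(1+\epsilon)$. Write $U'+\mathbf N$ as the sum of $U+\sqrt{1-s}\,\mathbf N_1$ and $\Delta+\sqrt s\,\mathbf N_2$, with independent standard noises. By data processing, its information is at most the sum of the informations of these two channels.

Adding noise increases entropy, so the first is at most $I(U;U+\mathbf N\mid W)+\frac m2\log(1+\epsilon)$. The second is at most $\frac m2\log(1+\epsilon+\epsilon^2)$. Now use $(1+\epsilon)(1+\epsilon+\epsilon^2)\le e^{2\epsilon}$, and interchange $U$ and $U'$. ■

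*Lemma 6.2:* Let $p,q$ be random probability densities on $\mathbb R$, bounded by one, whose expected second moments are at most $M$. Then
$$\mathbf E|h(p)-h(q)|\le K\log(2+M)\sqrt{\mathbf E\,D_{\rm KL}(p\|q)}.$$

*Proof:* On $(0,1]$ the derivative of $s^2\log s^2$ is bounded in absolute value by the increasing function $2s(2+\log s^{-2})$. With $u=\max(p,q)$, this gives
$$|p\log p-q\log q|\le2|\sqrt p-\sqrt q|\,\sqrt u\,\big(2+\log(1/u)\big).$$
Also $\int(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\|q)$. By Cauchy–Schwarz, it suffices to bound $\mathbf E\int p\log^2p$, and likewise for $q$, by $K\log^2(2+M)$.

Let $w(y)=1/(4+4y^2)$, so that $\int w<1$. Then
$$0\le\log(1/p)\le\log(4+4y^2)+\log^+(w/p).$$
Since $(\log^+x)^2\le x$, the last term has mean square at most one under $p$. Since $\log^2x$ is concave for $x\ge e$, the other term has expected mean square at most $\log^2(4+4M)$. ■

### A. Proof of Lemma 4.1

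*Proof:* Sensors are conditionally independent given $\mathbf X$. Conditioning on $t$ additional sensors of modality $\nu$ therefore changes $\mathcal I(c)$ and $\mathcal I(c')$ by at most $\frac t2\log(1+\sigma^2)\le TL$.

After this conditioning, change the $m$ sensors from rule $c$ to rule $c'$ one at a time. Let $\mathcal F_{a,t}$ consist of the rows and outputs of all sensors except the $a$-th at step $a$, including the additional ones. By the chain rule, step $a$ changes the information by
$$h(Y_{c'}\mid\mathcal F_{a,t},c',g)-h(Y_c\mid\mathcal F_{a,t},c,g),\tag{8}$$
where $g=(g_1,\dots,g_b)$ and $Y_c=\sum_jc_j\langle g_j,\mathbf X\rangle+Z$.

Fix $a$. Put $V_j=\langle g_j,\mathbf X\rangle+Z_j$ and
$$u_t=h(V_1\mid\mathcal F_{a,t},g_1)-h(Z).$$
The sequence $u_t$ is nonnegative and nonincreasing, and $u_0\le L$. Each pair $(g_j,V_j)$ is itself a sensor of modality $\nu$. Hence, given $(\mathcal F_{a,t},g)$, the expected divergence of the joint law of $(V_1,\dots,V_b)$ from the product of its marginals is
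$$\Gamma_t=\sum_{j=0}^{b-1}(u_t-u_{t+j}).$$
Telescoping gives
$$\sum_{t=0}^{T-1}\Gamma_t\le b^2u_0.\tag{9}$$

We may realize $Y_c$ as $\sum_jc_jV_j+\sqrt{1-\|c\|^2}\,Z$. The same map applied to the product of the marginals produces the variable in the definition of $J_c(\pi)$. By data processing, the expected divergence between these two output laws is at most $\Gamma_t$.

Both laws have densities bounded by one and expected second moments at most $1+b\sigma^2$. By Lemma 6.2 and (9), their entropies differ by at most $KbL^{3/2}/\sqrt T$ on average over $t$. The same holds for $c'$. Substituting in (8) and summing over $a$ completes the proof. ■

### B. Proof of Proposition 3.1

*Proof:* Let $R$ be $d_0$-achievable at diversity $l$. Put $m=\lceil n/R\rceil$ and $M=\lceil(1+\eta)n/R\rceil$. For $t$ sensors of diversity $l'$, let $I(t)$ be the information and $\varepsilon_t$ the least expected Hamming distortion per coordinate. Both $\varepsilon_t$ and $\Delta_t=I(t+1)-I(t)$ are nonincreasing.

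Fano's inequality and Theorem 3.2(a) give $I(m)\ge n(H_2(\alpha)-H_2(d_0))-o(n)$. Since $I(M)\le nH_2(\alpha)$, it follows that
$$m\Delta_0\ge n\big(H_2(\alpha)-H_2(d_0)\big)-o(n),\qquad\sum_{t=m}^{M-1}\Delta_t\le nH_2(d_0)+o(n).\tag{10}$$
We show that $\Delta_t\ge\varepsilon_t\Delta_0-o(1)$ on average over $m\le t<M$. With (10), this gives $\varepsilon_M\le d_1+o(1)$, as required.

Fix $b$. The telescoping argument (9) applies to the sensors of diversity $l'$ themselves. So, on average over $t$, the conditional joint law of the next $b$ outputs is within $o(1)$ in expected divergence of the product of its marginals.

With probability bounded away from zero, each of these $b$ rows has a single nonzero entry $w\in[1,2]$. Its output is then $V=wX_i+Z$ with $i$ uniform. The bounded statistic
$$\frac{\mathbf 1\{V>0\}-1/2}{\Pr(Z<w)-1/2}$$
has conditional mean $X_i$ given $\mathbf X$. By Pinsker's inequality, the mixed posterior moments of $b$ random coordinates factorize up to $o(1)$ on average. The coordinates are binary, so their posterior is close in total variation to the product of its marginals.

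A row with $b$ nonzero entries carries at most $b\log2$ nats. Its information is continuous in the law of those $b$ coordinates, uniformly in the weights. The number of nonzero entries is uniformly integrable. Thus, up to an average error $o(1)$, we may compute $\Delta_t$ with independent uniform positions and with coordinates drawn independently from their posterior marginals Bernoulli$(p_i)$.

Each marginal is a mixture containing Bernoulli$(\alpha)$ with weight $q_i=\min(p_i,1-p_i)$. Reveal the set $S$ of entries of the row that use this component, and reveal the coordinates at all other entries. This can only reduce the output entropy. Each entry belongs to $S$ independently, with probability $\bar q=\frac1n\sum_iq_i$, and $\mathbf E\bar q=\varepsilon_t$.

For fixed weights and independent Bernoulli$(\alpha)$ inputs, the chain rule gives
$$I(X_S;Y\mid X_{S^c})\ge\sum_{j\in S}I(X_j;Y\mid X_1,\dots,X_{j-1}).$$
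The average of the right side over $S$ is $\bar q\,I(X;Y)$. Averaging over the weights and the data gives $\varepsilon_t\Delta_0$. ■

## References

[1] S. Aeron, M. Zhao, and V. Saligrama, *Sensing capacity of sensor networks: Fundamental tradeoffs of SNR, sparsity and sensing diversity*, Information Theory and Applications Workshop, 2007.

[2] S. Artstein, K. Ball, F. Barthe, and A. Naor, *Solution of Shannon's problem on the monotonicity of entropy*, Journal of the American Mathematical Society **17** (2004), 975–982.

[3] J. Barbier, N. Macris, M. Dia, and F. Krzakala, *Mutual information and optimality of approximate message-passing in random linear estimation*, arXiv:1701.05823.

[4] Y. Chaabouni and D. Gamarnik, *The price of sparsity: Sufficient conditions for sparse recovery using sparse and sparsified measurements*, arXiv:2509.01809.

[5] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Advances in Mathematics **333** (2018).

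[6] D. Guo and C.-C. Wang, *Multiuser detection of sparsely spread CDMA*, IEEE Journal on Selected Areas in Communications **26** (2008).

[7] S. B. Korada and A. Montanari, *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Transactions on Information Theory **57** (2011).

[8] M. Madiman and A. Barron, *Generalized entropy power inequalities and monotonicity properties of information*, IEEE Transactions on Information Theory **53** (2007).

[9] A. Montanari, *Estimating random variables from random sparse observations*, European Transactions on Telecommunications **19** (2008).

[10] A. Montanari and D. Tse, *Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)*, IEEE Information Theory Workshop, 2006.

[11] Y. Polyanskiy and Y. Wu, *Wasserstein continuity of entropy and outer bounds for interference channels*, IEEE Transactions on Information Theory **62** (2016).

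[12] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, ACM–SIAM Symposium on Discrete Algorithms, 2012.

[13] J. Raymond and D. Saad, *Sparsely spread CDMA—a statistical mechanics-based analysis*, Journal of Physics A **40** (2007).

[14] G. Reeves and H. D. Pfister, *The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact*, arXiv:1607.02524.

[15] G. Reeves, J. Xu, and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, Conference on Learning Theory, 2019.

[16] W. Wang, M. J. Wainwright, and K. Ramchandran, *Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices*, arXiv:0806.0604.
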